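# Deciding Whether a Quadratic Module Is Archimedean: Polynomial Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Putinar's Positivstellensatz requires a quadratic module to be Archimedean. This property is known to be decidable and NP-hard, but no upper bound on its complexity seems to be known. We show that it can be decided in polynomial time for every fixed number of variables, and in doubly exponential time in general.

The algorithm rests on two results. First, a family of polynomials closed under derivatives and subdiscriminants cuts complex affine space into pieces whose initial degenerations are all smooth. This gives an explicit substitute for resolution of singularities. Second, on such pieces the valuation-theoretic criterion of Jacobi and Prestel reduces to a finite search over integer weights, with a connectivity test and a sign test at each step.

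## 1. Introduction

Let $G=\{g_1,\dots,g_s\}$ be a set of nonzero polynomials in $\mathbb R[X]=\mathbb R[x_1,\dots,x_n]$. Its *quadratic module* $\operatorname{QM}(G)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ in which every $\sigma_i$ is a sum of squares. The module is *Archimedean* if it contains $R-\|X\|^2$ for some $R>0$. In that case it contains every polynomial that is strictly positive on $\operatorname S(G)=\{x\in\mathbb R^n: g_1(x),\dots,g_s(x)\ge0\}$ (Putinar, 1993). The Archimedean property depends on the generators, and it does not follow from compactness of $\operatorname S(G)$.

Shang et al. (2025) study the computation of Putinar certificates in the original generators. Their algorithm starts from an element of $\operatorname{QM}(G)$ with a bounded non-negative set. They obtain one when a generator has this property or when $n=1$. Otherwise they adjoin a ball constraint, which enlarges the module unless it was already Archimedean. Whether this step is avoidable cannot be settled by searching for a certificate of $R-\|X\|^2$, since the search stops only when the answer is yes. This paper gives an efficient way to settle it.

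**Contributions.** The main result is Theorem 5.2. For $s$ integer polynomials of degree at most $d$ and bit size at most $\tau$, one can decide whether $\operatorname{QM}(G)$ is Archimedean in time
$$(2sd)^{2^{O(n)}}\,\tau^{O(1)}.$$
For fixed $n$ this is polynomial in $s$, $d$ and $\tau$ together. It has the same form as the cost of a cylindrical algebraic decomposition of $\operatorname S(G)$. Polynomial time for variable $n$ is impossible unless $\mathrm P=\mathrm{NP}$.

In Section 3 we extend Thom's lemma to the complex numbers. We deduce that a stratifying family partitions $\mathbb C^n$ into varieties that are *schön* in the sense of Tevelev (2007). In Section 4 we replace the quantification over all primes and valuations in the Jacobi–Prestel criterion by a recursion of depth at most $n$ over bounded integer weights. Section 5 implements the recursion by counting connected components of semialgebraic sets. As a by-product, the Archimedean systems of a given format form a semialgebraic set.

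The algorithm only decides the property. We do not bound the degree of a certificate of $R-\|X\|^2$, and we do not know whether the double exponential is necessary.

**Related work.** Jacobi and Prestel (2001) characterized the Archimedean property through weak isotropy of quadratic forms at infinitely many valuations. Canto Cabral (2005) made this effective for $n=2$. Wagner (2009) proved decidability for all $n$ using model-theoretic tools, and to our knowledge no running time has been given for his procedure. Ahmadi and Zhang (2020) proved NP-hardness. The recent optimal degree bounds for Putinar certificates (Blomenhofer et al., 2026; Zhao and Gan, 2026) take the property as a hypothesis.

The idea of testing valuation-theoretic conditions on the boundary of a resolution appears in Schülting (1986) and Acquistapace et al. (1999). Luxton and Qu (2011) used Hironaka's theorem to show that every variety in characteristic zero has a schön open subset. The bound for Hironaka's algorithm in Bierstone et al. (2011) is not elementary.

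Our substitute combines two older ideas. One is induction through projections and discriminants, which goes back to Jung and is used by Bogomolov and Pantev (1996) and Binyamini and Novikov (2019). The other is the use of derivatives to locate roots, as in Thom's lemma and in Cohen (1969).

## 2. Preliminaries

### 2.1 Quadratic modules

A quadratic module is *proper* if it does not contain $-1$.

**Theorem 2.1** (Putinar, 1993). *$\operatorname{QM}(G)$ is Archimedean if and only if it contains some $g$ with $\operatorname S(g)$ compact. If it is Archimedean, it contains every polynomial strictly positive on $\operatorname S(G)$.*

**Lemma 2.2.** *Suppose that $R>0$ and $\|x\|^2<R$ on $\operatorname S(G)$. Then $\operatorname{QM}(G)$ is Archimedean if and only if $\operatorname{QM}(G\cup\{\|X\|^2-R\})$ is not proper.*

*Proof.* If $\operatorname{QM}(G)$ is Archimedean, the larger module is Archimedean and has an empty non-negative set, so it contains $-1$. Conversely, let $-1=g+\sigma\cdot(\|X\|^2-R)$ with $g\in\operatorname{QM}(G)$ and $\sigma$ a sum of squares. Then $g<0$ wherever $\|x\|^2\ge R$, and Theorem 2.1 applies. ∎

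### 2.2 Strongly anisotropic families

A finite family $(a_i)_{i\in I}$ of nonzero elements of a field $F$ is *strongly anisotropic* if a relation $\sum_{i,k}b_{ik}^2a_i=0$ in $F$ forces all $b_{ik}=0$. When $I\neq\emptyset$, this implies that $F$ is a real field.

**Lemma 2.3.** *$\operatorname{QM}(G)$ is proper if and only if there are a field $F\supseteq\mathbb R$ and a point $x\in F^n$ such that the nonzero members of $(1,g_1(x),\dots,g_s(x))$ form a strongly anisotropic family.*

*Proof.* An identity $-1=\sigma_0+\sum\sigma_ig_i$ gives a nontrivial relation at every point $x$. If instead $\operatorname{QM}(G)$ is proper, it lies in a maximal proper quadratic module $Q$. The ideal $\mathfrak p=Q\cap-Q$ is prime (Prestel and Delzell, 2001, §5.1). A sum of elements of $Q$ lies in $\mathfrak p$ only if each summand does. Hence the image of $X$ in the fraction field of $\mathbb R[X]/\mathfrak p$ is a suitable point. ∎

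**Lemma 2.4.**

1. *Let $F$ have a discrete valuation with uniformizer $\epsilon$, and write $a_i=\epsilon^{w_i}u_i$ with units $u_i$. Suppose that the residues $\bar u_i$ with $w_i$ even form a strongly anisotropic family, and likewise those with $w_i$ odd. Then $(a_i)$ is strongly anisotropic.*
2. *Let the $a_i$ be units of a regular local ring $A$. If their residues are strongly anisotropic, then $(a_i)$ is strongly anisotropic over the fraction field of $A$.*

*Proof.* In a nontrivial relation, the terms of least valuation all have $w_i$ of the same parity, and they give a relation among the residues. This proves (1). For (2), use induction on $\dim A$. If $z$ belongs to a regular system of parameters, then $A/(z)$ is regular, and its fraction field is the residue field of the discrete valuation ring $A_{(z)}$. Now apply (1). ∎

Let $v$ be any valuation of $F$. Group the $a_i$ by the class of $v(a_i)$ modulo $2v(F^*)$. The members of one group become units after division by one of them and multiplication by squares. Their residues form a *residue form* of $(a_i)$.

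**Theorem 2.5** (Bröcker, 1974; Prestel, 1984, §8). *Let $(a_i)$ be a nonempty strongly anisotropic family in $F$. Then either all $a_i$ have the same sign in some ordering of $F$, or $F$ has a valuation with real residue field for which $(a_i)$ has at least two residue forms, all of them strongly anisotropic.*

### 2.3 Initial degenerations

Let $T=(\mathbb C^*)^N$, with coordinates $y_1,\dots,y_N$, and let $U\subseteq T$ be a closed reduced subvariety. By a *component* of a variety we mean an irreducible component over $\mathbb C$. Degrees refer to closures in $\mathbb P^N$.

For $w\in\mathbb Z^N$, put $\epsilon^wy=(\epsilon^{w_1}y_1,\dots,\epsilon^{w_N}y_N)$ and
$$\mathcal U_w=\overline{\{(\epsilon,\epsilon^{-w}y):\epsilon\ne0,\ y\in U\}}\subseteq\mathbb C\times T .$$
The *initial degeneration* $\operatorname{in}_wU$ is the scheme-theoretic fibre of $\mathcal U_w$ over $\epsilon=0$. Its ideal is generated by the polynomials $\operatorname{in}_wf$, where $f$ vanishes on $U$ and $\operatorname{in}_wf$ is the sum of the terms of $f$ of least $w$-weight. We use three standard facts.

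- **(D1)** The ideal of $U$ has a finite subset $\mathcal B$ such that, for every $w$, the $\operatorname{in}_wf$ with $f\in\mathcal B$ generate the ideal of $\operatorname{in}_wU$. If $U$ is defined over $\mathbb R$, then $\mathcal B$ can be chosen real.
- **(D2)** $\operatorname{in}_{w'}\operatorname{in}_wU=\operatorname{in}_{Mw+w'}U$ for all large $M$.
- **(D3)** If $U$ is irreducible of dimension $m$ and degree at most $\Delta$, then the components of $\operatorname{in}_wU$ have dimension $m$ and degree at most $\Delta$. The set $\operatorname{in}_wU$ depends only on the signs of the numbers $a\cdot w$ with $a\in\mathbb Z^N$ and $\|a\|_1\le2(m+1)\Delta$.

For (D1) and (D2), see Maclagan and Sturmfels (2015, Ch. 2). Fact (D3) holds because the Chow form of the limit cycle is the initial form of the Chow form (Kapranov et al., 1992). The torus weights of the Chow form are non-negative vectors with coordinate sum $(m+1)\deg U$.

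The variety $U$ is *schön* if $\operatorname{in}_wU$ is smooth for every $w\in\mathbb Z^N$, including $w=0$ (Helm and Katz, 2012). By (D2), each $\operatorname{in}_wU$ is then schön too. Moreover $\mathcal U_w\to\mathbb C$ is flat with smooth fibres, hence smooth, so the components of $\mathcal U_w$ are disjoint. It follows that $\operatorname{in}_wU$ is the disjoint union of the smooth varieties $\operatorname{in}_wW$, where $W$ runs over the components of $U$. We call $W$ the *parent* of each component of $\operatorname{in}_wW$.

### 2.4 Algorithms for semialgebraic sets

Order the ring $D=\mathbb Z[\eta_1,\dots,\eta_l]$ so that each $\eta_i$ is a positive infinitesimal over the preceding ones.

**Theorem 2.6** (Basu et al., 2006, Chs. 7, 13, 16). *Consider $r$ polynomials in $k$ variables over $D$, of degree at most $e$ in the variables and the $\eta_i$, with integer coefficients of bit size at most $\tau$. Over the real closure of $D$ they realize at most $(2re)^{O(k)}$ sign conditions. These can be listed, and the semialgebraically connected components of any union of them can be described by quantifier-free formulas, in time $(2re)^{(k+l)^{O(1)}}\tau^{O(1)}$.*

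## 3. Extending Thom's lemma

This section shows that the stratifying families of real algebraic geometry (Bochnak et al., 1998, §9.1) also control the complex geometry at infinity and near singularities.

### 3.1 Stratifying families

**Definition 3.1.** A finite set $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_n\subseteq\mathbb R[X]$ is a *stratifying family* if $\mathcal F_0$ consists of nonzero constants and the following hold for each $j\ge1$.

1. We have $x_j\in\mathcal F_j\subseteq\mathbb R[x_1,\dots,x_j]$. Each $f\in\mathcal F_j$ has positive degree and constant leading coefficient in $x_j$.
2. For $f\in\mathcal F_j$, the derivative $f'=\partial f/\partial x_j$ lies in $\mathcal F_j\cup\mathcal F_0$.
3. With $P_j=\prod_{f\in\mathcal F_j}f$, the nonzero principal subresultant coefficients of $P_j$ and $P_j'$ lie in $\mathcal F_0\cup\dots\cup\mathcal F_{j-1}$.

**Proposition 3.2.** *After an invertible integer linear change of variables, $G\cup\{1\}$ lies in a stratifying family whose cardinality and degrees are at most $(2sd)^{2^{O(n)}}$. For integer input, the family can be computed in time $(2sd)^{2^{O(n)}}\tau^{O(1)}$.*

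*Proof.* Treat $j=n,\dots,1$ in turn, sending nonzero constants to $\mathcal F_0$ as they appear. Suppose level $j$ receives at most $S$ polynomials of degree at most $S$. A substitution $x_i\mapsto x_i+c_ix_j$ for $i<j$, with suitable integers $0\le c_i\le S^2$, makes their leading coefficients in $x_j$ constant. It preserves the conditions at the levels above.

Let $\mathcal F_j$ consist of $x_j$, these polynomials and their nonconstant derivatives. Pass the subresultant coefficients to the next level. Each level replaces $S$ by $(2S)^{O(1)}$ and multiplies bit sizes by a factor independent of $\tau$ and at most $(2S)^{O(n)}$. The bounds follow. ∎

For $Z\subseteq\mathcal F$, let $V_Z$ be the set of $x\in\mathbb C^n$ at which the vanishing members of $\mathcal F$ are exactly those of $Z$. Put
$$U_Z=\{(h(x))_{h\in\mathcal F\setminus Z}:x\in V_Z\}\subseteq(\mathbb C^*)^{\mathcal F\setminus Z}.$$
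Each $x_j$ is either zero on $V_Z$ or a coordinate of this torus. So $U_Z$ is a closed subvariety, isomorphic to $V_Z$ over $\mathbb R$.

### 3.2 Smoothness of all initial degenerations

Thom's lemma says that the signs of its derivatives distinguish the real roots of a polynomial. Over $\mathbb C$, approximate values of the derivatives play the same role.

**Lemma 3.3.** *Let $f\in\mathbb C[x]$ and $a,b\in\mathbb C$ satisfy $|f^{(k)}(b)-f^{(k)}(a)|\le\frac14|f^{(k)}(a)|$ for all $k\ge1$. Then $|f(b)-f(a)|\ge\frac12|b-a|\,|f'(a)|$.*

*Proof.* Use induction on $\deg f$. Applying the lemma to $f^{(k)}$ with $k\geq1$ gives $|b-a|\,|f^{(k+1)}(a)|\le\frac12|f^{(k)}(a)|$. By Taylor's formula,
$$|f(b)-f(a)-(b-a)f'(a)|\le|b-a|\,|f'(a)|\sum_{k\ge2}\frac{2^{1-k}}{k!}\le\tfrac12|b-a|\,|f'(a)|.\qquad∎$$

**Theorem 3.4.** *For every stratifying family $\mathcal F$ and every $Z\subseteq\mathcal F$, the variety $U_Z$ is schön.*

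*Proof.* Fix $w$. For $0\le j\le n$, let $\mathcal U^j$ be the family $\mathcal U_w$ built from $\mathcal F_0\cup\dots\cup\mathcal F_j$, with $Z$ and $w$ restricted accordingly. Its points with $\epsilon\neq0$ are given by $y_h=\epsilon^{-w_h}h(x)$, and they are dense in the Euclidean topology.

We prove by induction on $j$ that, near any of its points $p$ with $\epsilon=0$, the set $\mathcal U^j$ is a complex submanifold on which $d\epsilon\ne0$. The case $j=n$ is the theorem. For $j=0$, such a point exists only if all weights vanish, and then $\mathcal U^0$ is a line.

Let $j\ge1$. By induction, $\mathcal U^{j-1}$ is a polydisc with coordinates $(\epsilon,z)$ centred at the projection of $p$. The proof has four steps. We describe the roots of $P_j$ over this polydisc and pass to a slice $\Sigma$ of $\mathcal U^j$. We then show that $\Sigma$ maps injectively to the polydisc, and finally that it is a graph.

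*Step 1.* For $\epsilon\ne0$, the point $(\epsilon,z)$ determines $x'=(x_1,\dots,x_{j-1})$. Its coordinates are meromorphic, with poles only along $\epsilon=0$. By condition (3), the number of distinct roots of $P_j(x',\cdot)$ is constant. These roots therefore form an unramified covering of the set $\epsilon\neq0$, whose fundamental group is $\mathbb Z$.

After a substitution $\epsilon=t^e$, the roots become holomorphic functions $\rho_a(t,z)$ for $t\neq0$. By condition (1) they are meromorphic along $t=0$. Every $f\in\mathcal F_j$ is a constant times a product of powers of the $x_j-\rho_a$.

Call a germ *monomial* if it is an integer power of $t$ times a unit. For $a\ne b$, the difference $\rho_a-\rho_b$ has no zeros or poles off $t=0$, so it is monomial.

*Step 2.* We choose $f_0\in\mathcal F_j$ with $f_0'\notin Z$, and a slice $\Sigma$.

*Case A: $Z\cap\mathcal F_j\ne\emptyset$.* Take $f_0\in Z\cap\mathcal F_j$ of least degree in $x_j$, and put $\Sigma=\mathcal U^j$.

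*Case B: $Z\cap\mathcal F_j=\emptyset$.* Let $\gamma=\max_{f\in\mathcal F_j}(w_f-w_{f'})$, attained at $f_0$. The vector field
$$\xi=\sum_{f\in\mathcal F_j}\epsilon^{\gamma+w_{f'}-w_f}\,y_{f'}\,\frac{\partial}{\partial y_f}$$
is holomorphic on the ambient space. On $\mathcal U^j\cap\{\epsilon\neq0\}$ it equals $\epsilon^\gamma\partial/\partial x_j$, so its flow preserves this set and its closure. We have $\xi\epsilon=0$ and $\xi y_{f_0}=y_{f_0'}\ne0$. Hence near $p$ the flow identifies $\mathcal U^j$ with the product of a disc and
$$\Sigma=\mathcal U^j\cap\{y_{f_0}=p_{f_0}\}.$$

In both cases, the points with $\epsilon\ne0$ are dense in $\Sigma$ near $p$. It suffices to show that, near $p$, the slice $\Sigma$ is the graph of a holomorphic function of $(\epsilon,z)$.

*Step 3.* Take two points of $\Sigma$ close to $p$ that lie over the same $(\epsilon,z)$ with $\epsilon\ne0$. Let $a$ and $b$ be their values of $x_j$. Each derivative of $f_0$ either vanishes at both, or has values at the two whose ratio is close to $1$. Also $f_0(x',a)=f_0(x',b)$ and $f_0'(x',a)\ne0$. Lemma 3.3 gives $a=b$.

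*Step 4.* We construct a holomorphic germ $\phi(t,z)$, with values in $\Sigma$, that lies over $(t^e,z)$ and satisfies $\phi(0,0)=p$. Choose a sequence in $\Sigma\cap\{\epsilon\ne0\}$ converging to $p$, and a value of $t$ for each term. Pass to a subsequence along which the same root $\rho_a$ is nearest to $x_j$.

In Case A, we have $x_j=\rho_a$ along the sequence. Substitute $x_j=\rho_a(t,z)$. By Step 1, each $f\in\mathcal F_j$ becomes zero or monomial, according to whether or not $f\in Z$. For $f\notin Z$, the monomial germ $y_f$ has the finite nonzero limit $p_f$ along the sequence, so it is a unit with value $p_f$. This defines $\phi$.

In Case B, we have $|f_0/f_0'|=O(|\epsilon|^\gamma)$ along the sequence. Since $f_0'/f_0$ is a sum of terms $1/(x_j-\rho_b)$, it follows that $|x_j-\rho_a|=O(|\epsilon|^\gamma)$. On the other hand, $w_{f^{(k)}}+k\gamma\ge w_f$ for all nonzero derivatives. So Taylor's formula gives
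$$f(x',x_j+\epsilon^\gamma u)=f(x',x_j)\,\bigl(1+O(|u|)\bigr)\qquad(f\in\mathcal F_j,\ |u|\le1),$$
uniformly along the sequence. Therefore, for some $c>0$,
$$|x_j-\rho_b|\ge c\,|\epsilon|^\gamma\quad\text{for all }b.\tag{1}$$

Pass to a subsequence on which $(x_j-\rho_a)/\epsilon^\gamma$ tends to some $u_0$. Substitute $x_j=\rho_a+t^{e\gamma}u$, with $u$ near $u_0$. Each factor
$$x_j-\rho_b=(\rho_a-\rho_b)+t^{e\gamma}u$$
is then monomial at $(t,z,u)=(0,0,u_0)$. This is clear if $\rho_a-\rho_b$ has order less than $e\gamma$ in $t$. Otherwise the factor is $t^{e\gamma}$ times a holomorphic germ, which is a unit by (1).

As in Case A, each $y_f$ is now a unit with value $p_f$. Since $\partial y_{f_0}/\partial u=y_{f_0'}\ne0$, the equation $y_{f_0}=p_{f_0}$ has a holomorphic solution $u(t,z)$ with $u(0,0)=u_0$. This defines $\phi$.

By Step 3, we have $\phi(\zeta t,z)=\phi(t,z)$ whenever $\zeta^e=1$, so $\phi$ is a holomorphic function of $(\epsilon,z)$. By Step 3 again, every point of $\Sigma$ near $p$ with $\epsilon\ne0$ lies on its graph. By density, $\Sigma$ equals this graph near $p$. ∎

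**Remark 3.5.** Every component of the common zero set of $G$ has a dense open subset that is a component of some $V_Z$. Theorem 3.4 therefore produces the schön open subsets of Luxton and Qu (2011) for these varieties, with a doubly exponential degree bound and without Hironaka's theorem.

## 4. Making the Jacobi–Prestel criterion finite

In this section $U\subseteq T$ is schön and defined over $\mathbb R$.

### 4.1 A recursion over integer weights

Let $I$ be a nonempty set of coordinate indices. We say that a component $W$ of $U$ *carries* $I$ if $W$ is defined over $\mathbb R$ and $(y_i)_{i\in I}$ is strongly anisotropic over $\mathbb R(W)$.

**Lemma 4.1.** *Let $F\supseteq\mathbb R$ be a field and let $q\in U(F)$. If $(q_i)_{i\in I}$ is strongly anisotropic, then $q$ lies on a component of $U$ that carries $I$.*

*Proof.* The local ring of the smooth $\mathbb R$-variety $U$ at the image of $q$ is regular, and its residue field embeds in $F$. By Lemma 2.4(2), the family $(y_i)_{i\in I}$ is strongly anisotropic over the function field of the $\mathbb R$-irreducible component through $q$. This field is real, so the component is irreducible over $\mathbb C$. ∎

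Lemma 2.3, Theorem 3.4 and Lemma 4.1 reduce the primes to be examined to a finite list.

**Corollary 4.2.** *Let $\mathcal F$ be a stratifying family containing $G\cup\{1\}$. Then $\operatorname{QM}(G)$ is proper if and only if, for some $Z$, a component of $U_Z$ carries $(G\cup\{1\})\setminus Z$.*

For $w\in\mathbb Z^N$, let $I_0(w)$ and $I_1(w)$ be the sets of $i\in I$ with $w_i$ even and odd, respectively. We say that $w$ *splits* $I$ if both sets are nonempty.

**Theorem 4.3.** *A component $W$ of $U$ carries $I$ if and only if one of the following holds.*

- *(a) $W$ has a real point at which all $y_i$ with $i\in I$ have the same sign.*
- *(b) For some $w$ that splits $I$, a single component $W'$ of $\operatorname{in}_wW$ carries both $I_0(w)$ and $I_1(w)$.*

*Proof.* Condition (a) is sufficient by Lemma 4.1. Assume (b). Since $W'$ is invariant under conjugation, so is its parent $W$. The local ring of $\mathcal U_w$ over $\mathbb R$ at the generic point of $W'$ is a discrete valuation ring. It has uniformizer $\epsilon$, residue field $\mathbb R(W')$ and fraction field $\mathbb R(W)(\epsilon)$. In this field the coordinates of $W$ are the elements $\epsilon^{w_i}y_i$. By Lemma 2.4(1), $W$ carries $I$.

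Conversely, let $W$ carry $I$, and apply Theorem 2.5 to $F=\mathbb R(W)$. Its first alternative gives (a) by the Artin–Lang theorem. In the second alternative, let $v$ be the valuation and $\bar F$ its residue field. As $\bar F$ is real, $v$ is trivial on $\mathbb R$.

*Step 1: choosing $w$.* Let $\Gamma\subseteq v(F^*)$ be the free abelian group generated by the values $\gamma_h=v(y_h)$, $1\le h\le N$. Let $\mathcal B$ be the set given by (D1) for $W$. Consider the positive elements among the differences $(a-a')\cdot\gamma$, where $a$ and $a'$ are exponents of a member of $\mathcal B$.

No nontrivial non-negative rational combination of these finitely many elements vanishes. Hence the homomorphisms $\lambda:\Gamma\to\mathbb R$ that are positive on all of them form a nonempty open cone. Such a cone contains integer points in every class modulo $2$.

There are at least two residue forms, so $\gamma_i-\gamma_k\notin2\Gamma$ for some $i,k\in I$. Choose an integral $\lambda$ in the cone with $\lambda(\gamma_i-\gamma_k)$ odd, and put $w_h=\lambda(\gamma_h)$. Then $w$ splits $I$. For $f\in\mathcal B$, the polynomial $\operatorname{in}_wf$ consists exactly of the terms of $f$ of least value under $v$.

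*Step 2: a point of $\operatorname{in}_wW$.* Choose a homomorphism $\theta:\Gamma\to F^*$ with $v\circ\theta=\mathrm{id}$, and let $p_h\in\bar F^*$ be the residue of $y_h/\theta(\gamma_h)$. For $f\in\mathcal B$, the relation $f(y)=0$ gives $(\operatorname{in}_wf)(p)=0$.

Let $E$ be the fraction field of the group ring $\bar F[\Gamma]$, whose monomials we write as $z^\beta$. Put $q_h=p_hz^{\gamma_h}$. All terms of $\operatorname{in}_wf$ have the same value, so $(\operatorname{in}_wf)(q)=0$ as well. Thus $q\in(\operatorname{in}_wW)(E)$.

*Step 3: anisotropy.* Suppose that $(q_i)_{i\in I}$ satisfies a nontrivial relation over $E$. Clear denominators and take the terms with the least exponent in the ordered group $\Gamma$. This yields a nontrivial relation over $\bar F$ among elements $p_i$ whose $\gamma_i$ lie in a single class modulo $2\Gamma$.

Up to squares and a common factor, these $p_i$ form part of one residue form. This is a contradiction. By Lemma 4.1, some component of $\operatorname{in}_wW$ carries $I$, and therefore carries its subsets $I_0(w)$ and $I_1(w)$. ∎

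Since $\operatorname{in}_wU$ is schön, the theorem applies again to $W'$.

### 4.2 Estimation of the depth and the weights

**Proposition 4.4.** *Every branch of the recursion in Theorem 4.3 uses alternative (b) at most $\dim W$ times.*

*Proof.* Consider a branch with weights $w^1,\dots,w^j$ and index sets $I=I^0\supset I^1\supset\dots\supset I^j$. On $I^{l-1}$, the vectors $w^1,\dots,w^{l-1}$ are constant modulo $2$, while $w^l$ is not. So the weights are linearly independent modulo $2$, and hence over $\mathbb Q$.

The variety $\operatorname{in}_wW$ is stable under $y\mapsto\epsilon^wy$ and under every subtorus that stabilizes $W$. The same holds for its components. The last variety of the branch is therefore stable under a subtorus of dimension $j$. This subtorus acts freely, so $j\le\dim W$. ∎

**Proposition 4.5.** *Let $W$ be irreducible, of dimension $m\le n$ and degree at most $\Delta$, and let $\operatorname{in}_wW\ne\emptyset$. Then there is $w'\equiv w\pmod 2$ such that $\operatorname{in}_{w'}W=\operatorname{in}_wW$ as sets and*
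$$\|w'\|_\infty\le B:=(4n\Delta)^{(n+3)^2}.$$

The bound does not depend on $N$. This matters because $N$ grows with the input even when $n$ is fixed.

*Proof.* Assume $w\neq0$, and let $W'$ be a component of $\operatorname{in}_wW$. Let $H$ be the identity component of its stabilizer $\bigcap_{y\in W'}y^{-1}W'$. This is a subtorus of some dimension $r\le m$. Its lattice $L\subseteq\mathbb Z^N$ of one-parameter subgroups contains $w$.

The set $W'$ is cut out by polynomials of degree at most $\Delta$ (Heintz, 1983). So $H$ is a component of the intersection of a translate of $W'$ with hypersurfaces of degree at most $\Delta$. Bézout's inequality, in the form of Heintz and Schnorr (1980), gives $\deg H\le\deg W'\cdot\Delta^{m}\le\Delta^{m+1}$.

Up to sign, each nonzero $r\times r$ minor of a basis matrix of $L$ is the number of points in a fibre of a coordinate projection $H\to(\mathbb C^*)^r$. All these minors are thus at most $\Delta^{m+1}$ in absolute value. By Cramer's rule, $L$ contains independent vectors $b^1,\dots,b^r$ with $\|b^k\|_\infty\le\Delta^{m+1}$.

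Write the elements of $L\otimes\mathbb R$ as $u=\sum_k\mu_kb^k$. Consider the linear forms $\mu_k$ together with the forms $a\cdot u$ from (D3). As forms in $\mu$, they have integer coefficients bounded by $A=4n\Delta^{n+2}$. Let $K$ be the cone on which each of these forms either vanishes or has the sign it has at $w$. The cone is pointed, and its extreme rays are spanned by vectors with integer coordinates $|\mu_k|\le r!A^r$.

By Carathéodory's theorem, $w=\sum_l\alpha_lc^l$ for at most $r$ such vectors $c^l$, with all $\alpha_l>0$. Choose $\alpha_l'\in(0,2]$ with $\alpha_l-\alpha_l'\in2\mathbb Z$, and put $w'=\sum_l\alpha_l'c^l$. Then $w'\equiv w\pmod2$, and every form has the same sign at $w'$ as at $w$. So (D3) applies. Finally,
$$\|w'\|_\infty\le2r^2\,r!\,A^r\Delta^{m+1}\le B.\qquad∎$$

## 5. Deciding the Archimedean property

The varieties of Section 4 lie in a torus of large dimension, so we avoid computing their equations. We first show that the information we need can be read from semialgebraic subsets of $\mathbb C^n$, and then give the algorithm.

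### 5.1 Replacing initial degenerations by tubes

Fix $\mathcal F$ and $Z$, and put $U=U_Z$ and $N=|\mathcal F\setminus Z|$. Let $\delta\ge2$ bound the degrees in $\mathcal F$. By Bézout's inequality, the components of $U$ have degree at most $\Delta=\delta^{2n}$. By (D3), the same bound holds throughout the recursion. Let $B$ be the corresponding bound of Proposition 4.5.

Consider sequences $\mathbf w=(w^1,\dots,w^j)$ with $0\le j\le n$ and $\|w^l\|_\infty\le B$. Put $U^{\mathbf w}=\operatorname{in}_{w^j}\cdots\operatorname{in}_{w^1}U$. With $\nu(y)=\sum_h(|y_h|^2+|y_h|^{-2})$, define the *tube*
$$\Omega(\mathbf w)=\bigl\{y\in U:\nu\bigl(\epsilon_j^{-w^j}\cdots\epsilon_1^{-w^1}y\bigr)\le C_j\bigr\}.$$
Through $U\cong V_Z$, this is a semialgebraic subset of $\mathbb C^n=\mathbb R^{2n}$.

**Lemma 5.1.** *Choose the positive numbers*
$$1/C_n,\ \epsilon_n,\ 1/C_{n-1},\ \epsilon_{n-1},\ \dots,\ \epsilon_1,\ 1/C_0\tag{2}$$
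*in this order, each sufficiently small in terms of the preceding ones. Then, for every $\mathbf w$, the connected components of $\Omega(\mathbf w)$ are in bijection with the components of $U^{\mathbf w}$, and the following hold.*

1. *The real points of corresponding components realize the same sign vectors $(\operatorname{sign}y_h)_h$.*
2. *We have $\Omega(\mathbf w,w)\subseteq\Omega(\mathbf w)$, and this inclusion sends each component to its parent.*

*Proof.* There are finitely many sequences, so we may impose the required thresholds for each one separately. For $0\le l\le j$, put
$$Y_l=\bigl\{y\in U^{(w^1,\dots,w^l)}:\nu\bigl(\epsilon_j^{-w^j}\cdots\epsilon_{l+1}^{-w^{l+1}}y\bigr)\le C_j\bigr\}.$$
Thus $Y_0=\Omega(\mathbf w)$.

The function $\nu$ is proper and semialgebraic on the manifold $U^{\mathbf w}$, so it has finitely many critical values. If $C_j$ exceeds them, then $Y_j$ is a compact manifold with boundary and a deformation retract of $U^{\mathbf w}$. As $U^{\mathbf w}$ is smooth, its connected components are its irreducible components. For large $C_j$, every sign vector realized on a component is realized on its intersection with $Y_j$.

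Now let $l=j,\dots,1$ in turn. The family that degenerates $U^{(w^1,\dots,w^{l-1})}$ to $U^{(w^1,\dots,w^l)}$ is smooth. The inequality defining $Y_l$ describes a compact region whose boundary is transversal to the special fibre. By Ehresmann's theorem, the part of the family in this region is a product over $[0,\epsilon_l]$ when $\epsilon_l$ is small, and transversality persists. This deforms $Y_l$ into $\epsilon_l^{-w^l}Y_{l-1}$. Composing these identifications gives the bijection.

Averaging the trivializing vector fields makes the deformations commute with conjugation. Real points then stay real, and their coordinates never vanish. This proves (1).

For (2), let $Y_l^-$ be the sets attached to $(w^1,\dots,w^{j-1})$. If $C_{j-1}$ is large in terms of $C_j$ and $\epsilon_j$, then $Y_l\subseteq Y_l^-$ for all $l<j$. The first deformation keeps each component of $Y_j$ inside one component of the family, so it ends in the parent. Each later deformation takes place inside the product family used for $Y_l^-$, and so cannot pass from one of its components to another. ∎

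By Hardt's triviality theorem (Bochnak et al., 1998, §9.3), the space of parameters has a finite semialgebraic partition over whose pieces the tubes are simultaneously trivial, compatibly with real points and signs. These trivializations extend to every real closed field.

Replace the numbers (2) by successive infinitesimals $\eta_1,\dots,\eta_{2n+1}$. The piece containing this point also contains real parameters as in Lemma 5.1. Hence the lemma holds for the infinitesimal tubes, with semialgebraically connected components. The algorithm uses these tubes.

### 5.2 Algorithm for the decision problem

**Algorithm 1.** $\mathsf{Carries}(\mathbf w,\Omega,I)$

*Input:* a sequence $\mathbf w$, a connected component $\Omega$ of $\Omega(\mathbf w)$, and a nonempty set $I\subseteq\mathcal F\setminus Z$.

1. If $\Omega$ has a real point at which all members of $I$ have the same sign, return **true**.
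2. If $\mathbf w$ has length $n$, return **false**.
3. Run over all $w$ with $\|w\|_\infty\le B$ that split $I$ and have $\Omega(\mathbf w,w)\neq\emptyset$, and over all connected components $\Omega'\subseteq\Omega$ of $\Omega(\mathbf w,w)$. If $\mathsf{Carries}((\mathbf w,w),\Omega',I_0(w))$ and $\mathsf{Carries}((\mathbf w,w),\Omega',I_1(w))$ both hold, return **true**.
4. Return **false**.

**Algorithm 2.** $\mathsf{Archimedean}(G)$

*Input:* a finite set $G\subseteq\mathbb Z[X]\setminus\{0\}$. *Output:* whether $\operatorname{QM}(G)\subseteq\mathbb R[X]$ is Archimedean.

1. If $\operatorname S(G)$ is unbounded, return **false**. Otherwise find a positive integer $R$ with $\|x\|^2<R$ on $\operatorname S(G)$, and put $G^*=G\cup\{1,\|X\|^2-R\}$.
2. Change variables and compute a stratifying family $\mathcal F\supseteq G^*$.
3. Run over all $Z$ with $V_Z\ne\emptyset$, and over all connected components $\Omega$ of the tube of the empty sequence. If $\mathsf{Carries}(\emptyset,\Omega,G^*\setminus Z)$ holds, return **false**.
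4. Return **true**.

**Theorem 5.2.** *Let $G\subseteq\mathbb Z[x_1,\dots,x_n]$ consist of $s$ polynomials of degree at most $d$, with coefficients of bit size at most $\tau$. Algorithm 2 decides whether $\operatorname{QM}(G)$ is Archimedean in $(2sd)^{2^{O(n)}}\tau^{O(1)}$ bit operations.*

*Proof.* By Lemma 2.2 and Corollary 4.2, it suffices for correctness that each call of Algorithm 1 decides whether the corresponding component carries $I$. By Lemma 5.1, its Steps 1 and 3 test alternatives (a) and (b) of Theorem 4.3. Propositions 4.4 and 4.5 justify the limits on the length and the entries of $\mathbf w$.

Write $\Lambda$ for any quantity bounded by $(2sd)^{2^{O(n)}}$. A bound of this form is preserved under raising to a power $n^{O(1)}$.

Step 1 of Algorithm 2 is a quantifier elimination with the one free variable $R$, followed by a root bound. It takes time $\Lambda\tau^{O(1)}$ and gives an integer $R$ of bit size at most $\Lambda\tau$ (Basu et al., 2006, Ch. 14). Step 2 is Proposition 3.2. In particular, $N$, $\delta$ and $B$ are at most $\Lambda$. The sets $Z$ are read from the sign conditions of the polynomials $|h|^2$ on $\mathbb R^{2n}$.

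The weights in Step 3 of Algorithm 1 must be listed without trying all $(2B+1)^N$ vectors. Let $\mathbf w$ have length $j-1$, and put $E_h=\prod_{l<j}\epsilon_l^{2w^l_h}$. A point $x\in\Omega(\mathbf w,w)$ satisfies
$$C_j^{-1}E_h\,\epsilon_j^{2w_h}\le|h(x)|^2\le C_jE_h\,\epsilon_j^{2w_h}\qquad(h\in\mathcal F\setminus Z).$$
Since $C_j\epsilon_j<1$, the entry $w_h$ is the largest integer $a\in[-B,B]$ with $|h(x)|^2\le C_jE_h\epsilon_j^{2a}$. So $w$ is determined by the signs at $x$ of $N(2B+1)$ polynomials in $2n$ real variables. Theorem 2.6 lists at most $\Lambda$ candidates, which we then test one by one.

After clearing denominators, each tube is described by at most $\Lambda$ polynomials of degree at most $\Lambda$ in $2n$ variables and $2n+1$ infinitesimals. Theorem 2.6 computes its components, of which there are at most $\Lambda$. A second application tests inclusions between components and the existence of real points with given signs.

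Each call therefore takes time $\Lambda\tau^{O(1)}$ and makes at most $\Lambda$ further calls. The depth is at most $n$, which gives the stated total. ∎

**Corollary 5.3.** *For fixed $n$, $s$ and $d$, the tuples of $s$ real polynomials of degree at most $d$ that generate an Archimedean quadratic module form a semialgebraic set.*

*Proof.* The correctness argument holds for real coefficients, and the bounds on $N$, $\delta$ and $B$ depend only on $n$, $s$ and $d$. The construction of $\mathcal F$ branches on finitely many polynomial conditions on $R$ and the coefficients. Apply Hardt's theorem with these as further parameters. Then eliminate the parameters (2) and $R$ by the Tarski–Seidenberg theorem. ∎

## 6. Examples

**Example 6.1.** Let $G=\{u-1,\ v-1,\ -uv\}\subseteq\mathbb R[u,v]$, a variant of the example of Jacobi and Prestel. Here $\operatorname S(G)=\emptyset$. The functions $1,u,v,u-1,v-1,-uv$ embed $(\mathbb C\setminus\{0,1\})^2$ as a schön variety.

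Give weight $-1$ to $u$, $u-1$ and $-uv$, and weight $0$ to the other functions. The initial degeneration is irreducible, and on it the coordinate $u-1$ becomes $u$. The even class $\{1,v-1\}$ has constant sign at $v=2$. The odd class $\{u-1,-uv\}$ has constant sign at $v=-1$.

By Theorem 4.3 and Lemma 2.3, the module is proper, so it is not Archimedean. No single real point serves both classes. This is why the algorithm has to decide whether two points lie on the same component.

**Example 6.2.** Given $p_1,\dots,p_k\in\mathbb Z[X]$, let $G=\{\pm p_1,\dots,\pm p_k,\ u-1,\ v-1,\ -uv\}$. Again $\operatorname S(G)=\emptyset$, so the module is Archimedean exactly when it contains $-1$.

If the $p_i$ have no common real zero, it contains $-1$ by the real Nullstellensatz. If they have one, evaluation at that zero and Example 6.1 show that it does not. For variable $n$, the problem is thus at least as hard as deciding real solvability of polynomial equations, even when $\operatorname S(G)$ is known to be empty.

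**Example 6.3.** The coefficient field matters. Let $G=\{\pm(v^2-2),\ v,\ u,\ -uv\}$. Over $\mathbb R$, the quotient by $v^2-2$ is $\mathbb R[u]\times\mathbb R[u]$. The module contains $\pm u$ in the factor $v=\sqrt2$ and contains $-1$ in the other factor. Hence it is Archimedean.

Over $\mathbb Q$, the two lines form one irreducible variety, with coordinate ring $\mathbb Q(\sqrt2)[u]$. An element of the module has the form
$$(\sigma_0+\sqrt2\,\sigma_1)+u\,(\sigma_2-\sqrt2\,\sigma_3).$$
The first summand is zero or has even degree and a positive leading coefficient. The second is zero or has odd degree, as one sees by conjugating $\sqrt2$. So the sum is never $R-2-u^2$, and the module over $\mathbb Q$ is not Archimedean. In particular, the explicit ball constraint in the rational Positivstellensatz of Powers (2011) cannot be replaced by the Archimedean property over $\mathbb R$.

## 7. Future work

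Four problems remain open here.

1. Is the Archimedean property decidable in singly exponential time? The only doubly exponential part of Algorithm 2 is the size of the stratifying family.
2. When the answer is yes, can an element of $\operatorname{QM}(G)$ with a bounded non-negative set be constructed within the same time bound? Our use of Theorem 2.5 does not produce one.
3. What is the complexity of the Archimedean property over $\mathbb Q$? By Example 6.3, an algorithm has to take the Galois action on components into account.
4. Can Theorem 3.4 replace resolution of singularities in the decision procedures for basicness and separation of semialgebraic sets?
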